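# A Coupling Proof that the Garcia-Gouveia Hop Formulation Dominates the Miller-Tucker-Zemlin Formulation

Claude

*Autonomous unpublished manuscript*

Costa, Cordeau, and Laporte have shown that, for the Steiner tree problem with revenues, budget and hop constraints, the linear relaxation of the Garcia-Gouveia hop formulation implies that of the Miller-Tucker-Zemlin formulation, together with the liftings they consider. This article gives a short proof of their result. A fractional hop-indexed solution assigns a random depth to each vertex, and the depths of two adjacent vertices can be coupled so that they behave as in a tree. Every inequality on the potentials, lifted or not, then follows by taking an expectation.

**Keywords:** Steiner tree problem; hop constraints; Miller-Tucker-Zemlin constraints; linear relaxation; coupling

## 1. INTRODUCTION

Network design problems with a bound on path lengths can be modeled in several ways, and the models are usually ranked by their linear relaxations. Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, rooted at vertex 1, with edge costs $c_{ij}$ and vertex revenues $r_i\ge 0$. Given a budget $b$ and an integer $h\ge 1$, the *Steiner Tree Problem with Revenues, Budget and Hop Constraints* (STPRBH) asks for a tree of largest revenue that contains the root, costs at most $b$, and has depth at most $h$.

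Two compact models are of interest here. The first records the depth of each vertex in a potential, following Miller, Tucker, and Zemlin (MTZ) [12]. Desrochers and Laporte [4] have lifted the MTZ constraints, and Gouveia [8] and Voß [16] have adapted them to trees with hop constraints. The second, the Garcia-Gouveia Hop (GG-Hop) model [7, 9], indexes each arc variable by its position. Costa et al. [3, Propositions 1–5] have proved that GG-Hop dominates MTZ and its liftings. Most of their proof is devoted to two families of arc inequalities. Each family is verified by its own chain of substitutions in weighted double sums, with a separate case for the root.

We know of no other proof of this result, but several related comparisons exist. Sinnl and Ljubić [14] have modeled the STPRBH with depth-indexed vertex variables. Fortz et al. [6] have shown that a general model of that kind is implied by an arc-indexed one, and Jabrayilov [10] has compared two vertex-based models. For the *Traveling Salesman Problem*, Velednitsky [15] has given a short proof that the subtour elimination relaxation implies the MTZ relaxation.

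We prove the full result of Costa et al. with one construction and one expectation. The construction shows that, on any single edge, a fractional GG-Hop solution is a mixture of three situations: the edge is used in one direction, in the other, or not at all. The MTZ arc inequalities are evident in each situation. We use the same model constraints as [3], but there are no weighted sums to manipulate, and the root and the liftings need no calculation of their own.

The ingredients have precedents. Reading an MTZ inequality through these three situations underlies the lifting of [4], the two-vertex convex hulls of Bektaş and Gouveia [2] and Angulo and Morán [1], and the conditional logic of Dietz et al. [5]. Viewing fractional solutions as local probability distributions is familiar from the Sherali-Adams hierarchy [13]. Our construction imitates the standard maximal coupling of two random variables (see, e.g., Lindvall [11]). The contribution of this article is to observe that the GG-Hop constraints supply the required coupling. The proof relies on none of the results just cited.

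Section 2 states the two models, Section 3 contains the proof, and conclusions follow in Section 4.

## 2. FORMULATIONS

We state both models of [3] directly as linear relaxations. The arc set $A$ contains both orientations of every edge, except for the arcs entering the root. Variables $x_{ij}$ and $y_i$ select arcs and vertices. A variable whose arc is not in $A$, or whose position is not in $\{1,\dots,h\}$, is read as zero. The two models have the following part in common:

$$\text{Maximize}\quad \sum_{i\in V} r_iy_i \tag{1}$$

subject to

$$\sum_k x_{ki}=y_i,\qquad i\in V\setminus\{1\}, \tag{2}$$

$$\sum_{(i,j)\in A}c_{ij}x_{ij}\le b, \tag{3}$$

$$y_1=1,\qquad y\in[0,1]^V,\qquad x\in[0,1]^A. \tag{4}$$

### 2.1. Miller-Tucker-Zemlin Formulation

This model has a real potential $u_i$ at each vertex, with $u_1=0$.

**MTZ formulation:** (1)–(4) and

$$x_{ij}\le \sum_{k\ne j}x_{ki},\qquad (i,j)\in A,\ i\ne 1, \tag{5}$$

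$$y_i\le u_i\le hy_i,\qquad i\ne 1, \tag{6}$$

$$(h+1)x_{ij}+u_i-u_j+(h-1)x_{ji}\le h,\qquad (i,j)\in A. \tag{7}$$

The liftings, numbered (27)–(30) in [3], are

$$y_i\le u_i\le (h-1)y_i,\qquad i\ne 1,\ r_i=0, \tag{8}$$

$$y_i\le u_i\le (h-1)y_i-(h-2)x_{1i},\qquad i\ne 1,\ r_i=0, \tag{9}$$

$$y_i\le u_i\le hy_i-(h-1)x_{1i},\qquad i\ne 1,\ r_i>0, \tag{10}$$

$$hx_{ij}+u_i-u_j+(h-2)x_{ji}\le h-1,\qquad (i,j)\in A,\ r_i=r_j=0. \tag{11}$$

Call $H$ a *depth bound* for vertex $i$ if $H=h$, or if $H=h-1$ and $r_i=0$. After terms are collected, each of the inequalities in (6)–(11) is an instance of

$$y_i\le u_i\le Hy_i,\qquad u_i\le x_{1i}+H(y_i-x_{1i}),\qquad i\ne 1, \tag{12}$$

or of

$$u_i-u_j\le -x_{ij}+x_{ji}+H(1-x_{ij}-x_{ji}),\qquad (i,j)\in A, \tag{13}$$

where $H$ is a depth bound for $i$.

### 2.2. Garcia-Gouveia Hop Formulation

Here the variable $x_{ij}^p\ge 0$, $p=1,\dots,h$, selects $(i,j)$ as the $p$th arc on a path from the root.

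**GG-Hop formulation:** (1)–(4) and

$$x_{ij}=\sum_{p=1}^h x_{ij}^p,\qquad (i,j)\in A, \tag{14}$$

$$x_{ij}^{p+1}\le\sum_{k\ne j}x_{ki}^p,\qquad (i,j)\in A,\ i\ne 1,\ p=1,\dots,h-1, \tag{15}$$

$$x_{ij}^1=0\ \text{ if } i\ne 1,\qquad x_{1j}^p=0\ \text{ if } p\ge 2, \tag{16}$$

$$x_{ki}^h=0,\qquad (k,i)\in A,\ r_i=0. \tag{17}$$

As in [3], the potentials associated with a GG-Hop solution are

$$u_i=\sum_{p=1}^h p\sum_k x_{ki}^p,\qquad i\in V. \tag{18}$$

## 3. COMPARISON OF THE FORMULATIONS

Fix a feasible, possibly fractional, GG-Hop solution.

### 3.1. Random Depths

For each vertex $i$, let

$$d_i^p=\sum_k x_{ki}^p\quad (p=1,\dots,h),\qquad d_i^0=1-\sum_{p=1}^h d_i^p.$$

By (2) and (14), $d_i^0=1-y_i\ge 0$ for $i\ne 1$, and $d_1^0=1$ because no arc enters the root. We can therefore define the *random depth* $D_i$ by $\Pr(D_i=p)=d_i^p$, $p=0,\dots,h$. If $H$ is a depth bound for $i$, then (16)–(18) give

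$$\mathbb{E}[D_i]=u_i,\qquad 0\le D_i\le H,\qquad\text{and, for } i\ne 1,\quad \Pr(D_i\ge 1)=y_i,\quad \Pr(D_i=1)=x_{1i}. \tag{19}$$

Only the distribution of each $D_i$ has been specified. For a given arc, we are still free to choose how the depths of its two ends depend on each other.

**Proposition 1.** *For every arc $(i,j)\in A$, the depths $D_i$ and $D_j$ can be defined on one probability space, with disjoint events $F$ and $B$ of probabilities $x_{ij}$ and $x_{ji}$, so that $D_j=D_i+1$ on $F$ and $D_i=D_j+1$ on $B$.*

**Proof.** Any two distinct vertices $i$ and $j$ satisfy

$$x_{ij}^{p+1}+x_{ji}^p\le d_i^p,\qquad p=0,\dots,h. \tag{20}$$

This is immediate if $x_{ij}^{p+1}=0$. Otherwise, by (16), it is either (15) with $x_{ji}^p$ added to both sides, or the bound $x_{1j}^1\le 1$. Summing (20) over $p$ gives $x_{ij}+x_{ji}\le 1$.

Take $[0,1]$, with length as probability. It has room for pairwise disjoint intervals $F_p$ and $B_p$ of lengths $x_{ij}^p$ and $x_{ji}^p$, $p=1,\dots,h$. Let $F=\bigcup_p F_p$ and $B=\bigcup_p B_p$, and set

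$$(D_i,D_j)=(p-1,\,p)\ \text{ on } F_p,\qquad (D_i,D_j)=(p,\,p-1)\ \text{ on } B_p.$$

The length on which $D_i$ has so far received the value $p$ is the left-hand side of (20), so it does not exceed $d_i^p$. Since the $d_i^p$ sum to one, we can divide the rest of $[0,1]$ among the values $p$ so that each receives total length exactly $d_i^p$. Complete $D_j$ in the same way, using (20) with $i$ and $j$ exchanged. ■

### 3.2. Dominance

**Proposition 2** (Costa et al. [3]). *Every feasible solution of the linear relaxation of GG-Hop, with the potentials (18), satisfies the MTZ constraints (2)–(7) and the liftings (8)–(11). In particular, the GG-Hop upper bound never exceeds the MTZ upper bound, with or without these liftings.*

**Proof.** The objective and constraints (2)–(4) are shared, and $u_1=0$. Constraints (5) follow by summing (15) over $p$, since $x_{ij}^1=0$ for $i\ne 1$. It remains to prove (12) and (13) for a depth bound $H$ for $i$.

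Let $i\ne 1$. By (19), $D_i$ lies between $1$ and $H$ with probability $y_i$ and is zero otherwise, and it equals $1$ with probability $x_{1i}$. Taking its expectation gives (12).

Let $(i,j)\in A$, and couple $D_i$ and $D_j$ as in Proposition 1. The difference $D_i-D_j$ equals $-1$ on $F$, equals $1$ on $B$, and is at most $H$ elsewhere. Hence

$$u_i-u_j=\mathbb{E}[D_i-D_j]\le -x_{ij}+x_{ji}+H(1-x_{ij}-x_{ji}),$$

which is (13). ■

### 3.3. Two Remarks

The proof gives slightly more than was asked. First, it uses a depth bound only at the tail of the arc, so (11) holds whenever $r_i=0$, whatever the value of $r_j$. Second, if $i\ne 1$, both depths are positive on $F\cup B$, by (16). Outside $F\cup B$, the depth $D_i$ is then positive with probability $y_i-x_{ij}-x_{ji}$, and $D_j$ is positive with probability $y_j-x_{ij}-x_{ji}$. Thus GG-Hop also implies the sharper form of (13)

$$u_i-u_j\le -x_{ij}+x_{ji}+H(y_i-x_{ij}-x_{ji})-(y_j-x_{ij}-x_{ji}),\qquad (i,j)\in A,\ i\ne 1.$$

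The dominance can be strict. Let $G$ be the path $1,2,3,4$, with unit costs, $b=3$, $h=2$, and $r=(0,1,1,1)$. In GG-Hop, (15) and (16) give $x_{34}^1=0$ and $x_{34}^2\le x_{23}^1=0$, so $y_4=0$ and the bound is at most $2$. On the other hand, the point

$$x_{12}=1,\quad x_{23}=x_{34}=\tfrac23,\quad x_{32}=x_{43}=0,\quad y=\left(1,1,\tfrac23,\tfrac23\right),\quad u=(0,1,1,1)$$

satisfies (2)–(11) and has value $7/3$.

## 4. CONCLUSIONS

We have given a short, self-contained proof that the linear relaxation of GG-Hop implies the MTZ relaxation of the STPRBH and the liftings of [3]. The potentials are expected depths, and the GG-Hop constraints allow the depths at the two ends of an edge to be drawn consistently. The lifted arc inequalities are then the same expectation as the original ones, with $h-1$ in place of $h$.

## REFERENCES

[1] G. Angulo and D. Morán, On parametric formulations for the asymmetric traveling salesman problem, arXiv:2411.13758, 2024.

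[2] T. Bektaş and L. Gouveia, Requiem for the Miller-Tucker-Zemlin subtour elimination constraints? Eur J Oper Res 236 (2014), 820–832.

[3] A.M. Costa, J.-F. Cordeau, and G. Laporte, Models and branch-and-cut algorithms for the Steiner tree problem with revenues, budget and hop constraints, Networks 53 (2009), 141–159.

[4] M. Desrochers and G. Laporte, Improvements and extensions to the Miller-Tucker-Zemlin subtour elimination constraints, Oper Res Lett 10 (1991), 27–36.

[5] A. Dietz, W. Adams, and B. Yang, A conditional-logic interpretation for Miller-Tucker-Zemlin inequalities and extensions, Manuscript, 2022.

[6] B. Fortz, L. Gouveia, and P. Moura, A comparison of node-based and arc-based hop-indexed formulations for the Steiner tree problem with hop constraints, Networks 80 (2022), 178–192.

[7] M. Garcia, Árvores com restrições de diâmetro, Master thesis, University of Lisbon, 1994.

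[8] L. Gouveia, Using the Miller-Tucker-Zemlin constraints to formulate a minimal spanning tree problem with hop constraints, Comput Oper Res 22 (1995), 959–970.

[9] L. Gouveia, "Using hop-indexed models for constrained spanning and Steiner tree models," Telecommunications network planning, B. Sansò and P. Soriano (Editors), Kluwer, Boston, 1999, pp. 21–32.

[10] A. Jabrayilov, On the hop-constrained Steiner tree problems, arXiv:2007.07405, 2020.

[11] T. Lindvall, Lectures on the coupling method, Wiley, New York, 1992.

[12] C.E. Miller, A.W. Tucker, and R.A. Zemlin, Integer programming formulation of traveling salesman problems, J Assoc Comput Mach 7 (1960), 326–329.

[13] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J Discrete Math 3 (1990), 411–430.

[14] M. Sinnl and I. Ljubić, A node-based layered graph approach for the Steiner tree problem with revenues, budget and hop-constraints, Math Program Comput 8 (2016), 461–490.

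[15] M. Velednitsky, Short combinatorial proof that the DFJ polytope is contained in the MTZ polytope for the asymmetric traveling salesman problem, arXiv:1805.06997, 2018.

[16] S. Voß, The Steiner tree problem with hop constraints, Annals Oper Res 86 (1999), 321–345.
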